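# Finite-time Stabilization Criteria for Discrete Mean-field Stochastic Systems: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhang, Deng and Shi (arXiv:2208.01414, Theorem 3.1) asserts that non-fragile finite-time stabilizability of a linear discrete mean-field stochastic system is equivalent to five state transition matrix criteria. As stated, the theorem is false: a scalar example shows that the criteria are not necessary. We give a short proof that they are equivalent to one another and sufficient. The same proof shows that they become necessary and sufficient once a fixed projection is inserted. The assumptions are those of the original model: deterministic initial state and gain uncertainty, and independent noise and Bernoulli variables. The proof uses one sum formula and the largest singular value of one matrix at each time. An exact backward Lyapunov criterion follows.

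**Index Terms:** Mean-field systems, finite-time stability, state transition matrix, counterexample.

## I. Introduction

When an individual responds to the average behavior of a large population, its dynamics involve both its state and the expectation of that state. Linear discrete mean-field stochastic (LDMFS) systems are a basic model of this situation. Their linear-quadratic control was studied by Elliott et al. [2] and by Zhang and Qi [3].

Finite-time stability, in the sense used here, requires trajectories that start in a given ellipsoid to obey a given bound over a fixed horizon. For deterministic linear systems it can be read from the state transition matrix (STM); see [4]. In [5], mean square STMs were introduced for systems with multiplicative noise. They were used in [6] to characterize finite-time stability, and in [7] to study feedback stabilization.

Zhang, Deng and Shi [1] applied this method to LDMFS systems whose feedback gains suffer randomly occurring errors. Their Theorem 3.1 states that finite-time stabilizability, condition (a), is equivalent to five matrix conditions (b)–(f). The only earlier argument for it that we know is theirs, which follows [6]. It uses five lemmas, four of them proved by separate block-matrix inductions. It also needs a third form of the STM, permutation matrices, a normalized stochastic system and Schur complements.

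This paper makes three contributions.

- We show that the implication from (a) to (b)–(f) is false, so the theorem cannot be proved as printed. The augmented state starts in an $n$-dimensional subspace, whereas (b)–(f) test all $2n$ directions.
- We prove all the other implications, together with a corrected six-way equivalence, under the hypotheses of [1]. Every STM is a list of the same matrix products, up to order and normalization. A single formula therefore replaces the five lemmas, and all six conditions become the same singular value bound.
- For given gains and a given uncertainty sequence, the formula yields an exact Lyapunov criterion with matrices of order $2n$. It replaces Theorems 4.1 and 4.2 of [1], whose conditions we show to be neither necessary nor sufficient.

Statements about [1] and [6] refer to their arXiv versions.

Section II describes the model, and Section III states the main theorem. Section IV gives the Lyapunov criterion and Section V the counterexamples. Section VI concludes. The Appendix contains the proofs for Section III.

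*Notation.* A prime denotes transposition, $\otimes$ the Kronecker product, $\|\cdot\|$ the Euclidean norm and $\mathcal E$ expectation. We write $X\le Y$ when $Y-X$ is positive semidefinite, and $\mathcal N_T=\{0,\dots,T\}$. The matrix $\operatorname{col}_i(X_i)$ has $X_1,\dots,X_4$ stacked vertically.

## II. Preliminaries

The system and controller of [1] are

$$x_{k+1}=A_1x_k+A_2\mathcal Ex_k+Bu_k^F+(C_1x_k+C_2\mathcal Ex_k+Du_k^F)w_k,\tag{1}$$

$$u_k^F=(K_1+\alpha_k\Delta K_{1,k})x_k+(K_2+\alpha_k\Delta K_{2,k})\mathcal Ex_k,\tag{2}$$

for $k\in\mathcal N_{T-1}$. The coefficient matrices, the gains $K_1,K_2$ and the initial state $x_0=\xi\in\mathbb R^n$ are deterministic. The scalar random variables $w_k,\alpha_k$, $k\in\mathcal N_{T-1}$, are mutually independent. We have $\mathcal Ew_k=0$ and $\mathcal Ew_k^2=1$, and $\alpha_k$ is Bernoulli with mean $\bar\alpha\in[0,1]$.

The gain errors are $[\Delta K_{1,k}\ \ \Delta K_{2,k}]=MF_k[N_1\ \ N_2]$, with $M,N_1,N_2$ known. The sequence $F=\{F_k\}$ is *admissible* if it is deterministic and $F_k'F_k\le I$ for all $k$. That $F$ is deterministic is implicit in the equation for the mean in [1, (7)].

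Throughout, fix an integer $T>0$, numbers $0<\epsilon_1\le\epsilon_2$ and symmetric positive definite matrices $R_0,\dots,R_T$. Put $c=\epsilon_2/\epsilon_1$.

**Definition 2.1.** For given $K_1,K_2,F$, the closed loop (1)–(2) is *finite-time stable* if

$$\xi'R_0\xi\le\epsilon_1\ \Longrightarrow\ \mathcal E(x_k'R_kx_k)\le\epsilon_2\quad\text{for all }k\in\mathcal N_T.\tag{3}$$

System (1) is *finite-time stabilizable* if some gains $K_1,K_2$ achieve (3) for every admissible $F$.

We need one standard fact.

**Lemma 2.1.** For a real matrix $Z$, the following are equivalent:

- (i) $\|Zv\|^2\le\epsilon_2$ whenever $\|v\|^2\le\epsilon_1$;
- (ii) $Z'Z\le cI$;
- (iii) $ZZ'\le cI$.

*Proof.* Each says that the largest singular value of $Z$ is at most $\sqrt c$. $\square$

## III. State Transition Matrices and Finite-time Stabilization

We first recall the objects in which the criteria of [1] are expressed. Put

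$$U_{j,k}=A_j+w_kC_j+(B+w_kD)(K_j+\alpha_k\Delta K_{j,k}),\qquad S_k=U_{1,k}+U_{2,k}.$$

With $\hat x_k=x_k-\mathcal Ex_k$, the closed loop reads $x_{k+1}=S_k\mathcal Ex_k+U_{1,k}\hat x_k$. The coefficients at time $k$ are square integrable and independent of $x_k$. Hence every $x_k$ is square integrable, and $\mathcal Ex_{k+1}=(\mathcal ES_k)\mathcal Ex_k$. It follows that $\tilde x_k=\begin{bmatrix}\mathcal Ex_k\\ \hat x_k\end{bmatrix}$ is the solution of

$$z_{k+1}=\Gamma_kz_k,\qquad \Gamma_k=\begin{bmatrix}\mathcal ES_k&0\\ S_k-\mathcal ES_k&U_{1,k}\end{bmatrix},\tag{4}$$

that starts at $\begin{bmatrix}\xi\\0\end{bmatrix}$. Let $\bar R_k=\operatorname{diag}(R_k,R_k)$. Since $\mathcal E\hat x_k=0$,

$$\mathcal E(x_k'R_kx_k)=\mathcal E(\tilde x_k'\bar R_k\tilde x_k).\tag{5}$$

Write $K=K_1+K_2$ and $\Delta_k=\Delta K_{1,k}+\Delta K_{2,k}$. In the notation of [1],

$$\Gamma_k=\mathcal A_{1,k}+\alpha_k\mathcal A_{2,k}+w_k(\mathcal C_1+\alpha_k\mathcal C_{2,k}),\tag{6}$$

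where

$$\mathcal A_{1,k}=\begin{bmatrix}A_1+A_2+BK+\bar\alpha B\Delta_k&0\\-\bar\alpha B\Delta_k&A_1+BK_1\end{bmatrix},\qquad \mathcal A_{2,k}=\begin{bmatrix}0&0\\B\Delta_k&B\Delta K_{1,k}\end{bmatrix},$$

$$\mathcal C_1=\begin{bmatrix}0&0\\C_1+C_2+DK&C_1+DK_1\end{bmatrix},\qquad \mathcal C_{2,k}=\begin{bmatrix}0&0\\D\Delta_k&D\Delta K_{1,k}\end{bmatrix}.$$

The STMs are built from the four matrices

$$\begin{aligned}G_{k,1}&=\sqrt{\bar\alpha}\,(\mathcal A_{1,k}+\mathcal A_{2,k}),& G_{k,2}&=\sqrt{1-\bar\alpha}\,\mathcal A_{1,k},\\ G_{k,3}&=\sqrt{\bar\alpha}\,(\mathcal C_1+\mathcal C_{2,k}),& G_{k,4}&=\sqrt{1-\bar\alpha}\,\mathcal C_1.\end{aligned}$$

With $H_j=\operatorname{col}_i(I_{4^j}\otimes G_{j,i})$, they are defined by

$$\begin{aligned}\phi_{0,0}&=I_{2n},&\phi_{j+1,0}&=H_j\phi_{j,0},\\ \psi_{k,k}&=I_{2n},&\psi_{k,j}&=\operatorname{col}_i(\psi_{k,j+1}G_{j,i})\quad(j<k).\end{aligned}\tag{7}$$

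The normalized STMs $\bar\phi,\bar\psi$ are defined in the same way from $\bar G_{j,i}=\bar R_{j+1}^{1/2}G_{j,i}\bar R_j^{-1/2}$. (In the recursion for $\bar\phi_{l,k}$ in [1], $\bar{\mathcal C}_{1,k}$ is a misprint for $\bar{\mathcal C}_{1,l-1}$.)

For a word $s=(s_0,\dots,s_{k-1})\in\{1,2,3,4\}^k$, let $G(s)=G_{k-1,s_{k-1}}\cdots G_{0,s_0}$, the empty product being $I_{2n}$. Define

$$W_k=\sum_{s\in\{1,2,3,4\}^k}G(s)'\bar R_kG(s).$$

**Lemma 3.1.** For $k\in\mathcal N_T$ and every solution of (4) with deterministic $z_0$,

$$\phi_{k,0}'(I_{4^k}\otimes\bar R_k)\phi_{k,0}=\psi_{k,0}'(I_{4^k}\otimes\bar R_k)\psi_{k,0}=W_k,\tag{8}$$

$$\bar\phi_{k,0}'\bar\phi_{k,0}=\bar\psi_{k,0}'\bar\psi_{k,0}=\bar R_0^{-1/2}W_k\bar R_0^{-1/2},\tag{9}$$

$$\mathcal E(z_k'\bar R_kz_k)=z_0'W_kz_0.\tag{10}$$

*Proof.* See Appendix A.

To treat the printed and corrected criteria together, we let a projection $\Pi$ specify which initial states of (4) are tested. Put $\Pi_0=\operatorname{diag}(I_n,0)$.

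**Theorem 3.1.** In the setting of Section II, fix gains $K_1,K_2$ and an admissible $F$. Let $\Pi$ be either $\Pi_0$ or $I=I_{2n}$. The following conditions are equivalent, each inequality being required for all $k\in\mathcal N_T$.

- $(\mathrm a_\Pi)$ $\mathcal E(z_k'\bar R_kz_k)\le\epsilon_2$ for every solution of (4) whose deterministic initial state satisfies $\Pi z_0=z_0$ and $z_0'\bar R_0z_0\le\epsilon_1$.
- $(\mathrm b_\Pi)$ $\Pi\,\phi_{k,0}'(I_{4^k}\otimes\bar R_k)\phi_{k,0}\,\Pi\le c\bar R_0$.
- $(\mathrm c_\Pi)$ $\Pi\,\bar\phi_{k,0}'\bar\phi_{k,0}\,\Pi\le cI_{2n}$.
- $(\mathrm d_\Pi)$ $\Pi\,\psi_{k,0}'(I_{4^k}\otimes\bar R_k)\psi_{k,0}\,\Pi\le c\bar R_0$.
- $(\mathrm e_\Pi)$ $\Pi\,\bar\psi_{k,0}'\bar\psi_{k,0}\,\Pi\le cI_{2n}$.
- $(\mathrm f_\Pi)$ The symmetric matrices given by $P_0=\Pi\bar R_0^{-1}\Pi$ and $P_{j+1}=H_jP_jH_j'$ satisfy $P_k\le c\,(I_{4^k}\otimes\bar R_k^{-1})$.

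For $\Pi=\Pi_0$, these conditions hold if and only if the closed loop (1)–(2) is finite-time stable. For $\Pi=I$, they imply that it is finite-time stable.

*Proof.* See Appendix B.

**Remark 3.1.** The theorem holds for each triple $(K_1,K_2,F)$, so it is preserved by any quantifiers over the gains and the uncertainty. In particular, system (1) is finite-time stabilizable if and only if some gains satisfy one, and hence all, of $(\mathrm b_{\Pi_0})$–$(\mathrm f_{\Pi_0})$ for every admissible $F$.

**Remark 3.2.** Conditions $(\mathrm b_I)$–$(\mathrm f_I)$ are conditions (b)–(f) of [1, Theorem 3.1]. Thus all the implications asserted there hold, except those leading from stabilizability to (b)–(f), which Example 5.1 refutes. The necessity argument in [1] takes a vector at which (b) fails and uses it as $\tilde x_0$. That vector need not have lower block zero, so it need not come from any $\xi$.

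**Remark 3.3.** The ingredients of the proof have the following sources.

- The augmented system and its STMs are from [1], building on [5].
- Example 1 of [6] writes out the two-step products and notes that the two STMs have the same Gram matrix. Lemma 3.1 develops this observation.
- The operator $\mathcal L_j$ below is the usual Lyapunov operator of a stochastic system [8]. Expanding its compositions over words is the standard rule for composing completely positive maps. See [9] for the use of such maps with multiplicative noise.
- For $\Pi=I$, the matrix $Z_k$ of Appendix B occurs in the Schur complement step of [1] and [6]. Here it is used for all six conditions.

## IV. A Lyapunov Criterion Based on STMs

The STMs at time $k$ have $2n\cdot4^k$ rows, but $W_k$ can be computed without them. For symmetric $X$ of order $2n$, let

$$\mathcal L_j(X)=\sum_{i=1}^4G_{j,i}'XG_{j,i}.$$

Multiplying out the composition gives

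$$W_k=\mathcal L_0\circ\mathcal L_1\circ\cdots\circ\mathcal L_{k-1}(\bar R_k).\tag{11}$$

**Theorem 4.1.** In the setting of Section II, fix $K_1,K_2$ and an admissible $F$. The closed loop is finite-time stable if and only if there are symmetric matrices $Q_{j,k}$ of order $2n$, $0\le j\le k\le T$, such that

$$Q_{k,k}\ge\bar R_k,\qquad Q_{j,k}\ge\mathcal L_j(Q_{j+1,k})\ \ (j<k),\qquad \Pi_0Q_{0,k}\Pi_0\le c\bar R_0.\tag{12}$$

The same holds with equalities in the first two relations.

*Proof.* By Theorem 3.1 and (8), stability means that $\Pi_0W_k\Pi_0\le c\bar R_0$ for all $k$. If this holds, define $Q_{j,k}$ by the two equalities. Then $Q_{0,k}=W_k$ by (11), and (12) follows. Conversely, each $\mathcal L_j$ preserves the order $\le$. So (12) gives $W_k\le Q_{0,k}$, and hence $\Pi_0W_k\Pi_0\le c\bar R_0$. $\square$

**Remark 4.1.** With equalities, the test takes $T(T+1)/2$ evaluations of the maps $\mathcal L_j$. It applies to given gains and a given $F$, and we do not claim that it is convex jointly in the gains and the $Q_{j,k}$.

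**Remark 4.2.** Theorem 4.1 of [1] instead asks for positive definite matrices with

$$\bar P_0=I_{2n},\qquad \bar P_{k+1}=\sum_{i=1}^4\bar G_{k,i}\bar P_k\bar G_{k,i}',\qquad \bar P_k\le cI_{2n}.\tag{13}$$

Theorem 4.2 of [1] relaxes both equalities to $\ge$. Let $\bar G(s)$ be the product formed from the $\bar G_{j,i}$. The recursion (13) computes $\sum_s\bar G(s)\bar G(s)'$, whereas the matrix in (9) is $\sum_s\bar G(s)'\bar G(s)$. The derivation in [1] identifies the largest eigenvalues of these two sums. Example 5.2 shows that they can differ.

## V. Verification Examples

In both examples the state and input are scalar, and

$$M=0,\qquad R_k=1,\qquad \epsilon_1=2,\qquad \epsilon_2=3,\qquad c=3/2.$$

The values of $T\ge1$ and $\bar\alpha$ are arbitrary. Since $M=0$, the uncertainty plays no role and $\mathcal A_{1,k}=\mathcal A_1$ is constant. We have $W_1=\mathcal A_1'\mathcal A_1+\mathcal C_1'\mathcal C_1$, and the sum in (13) equals $\mathcal A_1\bar P_k\mathcal A_1'+\mathcal C_1\bar P_k\mathcal C_1'$.

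**Example 5.1 (the criteria of [1] are not necessary).** Consider

$$x_{k+1}=u_k^F+x_kw_k.$$

Zero gains give $\mathcal Ex_k^2=\xi^2$ for all $k$, so the system is finite-time stabilizable. For every choice of gains, however,

$$\mathcal C_1=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad W_1\ge\mathcal C_1'\mathcal C_1=\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

The last matrix has the eigenvalue $2>c$. Hence no gains satisfy $(\mathrm b_I)$, and by Theorem 3.1 none satisfy any of $(\mathrm c_I)$–$(\mathrm f_I)$. This disproves [1, Theorem 3.1].

Both (13) and its relaxation force $\bar P_1\ge\mathcal C_1\mathcal C_1'=\operatorname{diag}(0,2)$, so they also fail for all gains. Allowing random initial states independent of the noise would not restore necessity, because zero gains still give $\mathcal Ex_k^2=\mathcal Ex_0^2$. The corrected criterion accepts zero gains, for which $\Pi_0W_k\Pi_0=\operatorname{diag}(1,0)$.

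**Example 5.2 (condition (13) is not sufficient).** Consider

$$x_{k+1}=\mathcal Ex_k+u_k^F+(\mathcal Ex_k-u_k^F)w_k.$$

For any gains, $\mathcal Ex_1^2=(\xi+u_0^F)^2+(\xi-u_0^F)^2\ge2\xi^2$. When $\xi^2=\epsilon_1$, this is at least $4>\epsilon_2$, so the system is not finite-time stabilizable. Yet zero gains give

$$\mathcal A_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \mathcal C_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad \mathcal A_1\mathcal A_1'+\mathcal C_1\mathcal C_1'=I_2.$$

Thus $\bar P_k=I_2$ solves (13) and its relaxation. The corrected criterion rejects these gains, since $W_1=\operatorname{diag}(2,0)$.

## VI. Conclusion

For the model of Section II, the five STM criteria of [1] characterize finite-time stability of the augmented system with initial states ranging over $\mathbb R^{2n}$. For the mean-field system they are sufficient but not necessary, and inserting the projection $\operatorname{diag}(I_n,0)$ makes them exact. Both characterizations follow from one sum formula, which also gives an exact backward Lyapunov test.

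## VII. Appendix

### A. Proof of Lemma 3.1

View each STM as a column of $2n\times2n$ blocks. In (7), a step for $\phi$ replaces each block $X$ by the four blocks $G_{j,i}X$. A step for $\psi$ replaces it by the four blocks $XG_{j,i}$. So $\phi_{k,0}$ and $\psi_{k,0}$ both list the products $G(s)$, once for each word of length $k$. The sum $W_k$ does not depend on the order of the list, which proves (8).

The normalized STMs likewise list the products $\bar G(s)$. Adjacent weights cancel, so $\bar G(s)=\bar R_k^{1/2}G(s)\bar R_0^{-1/2}$. Summing $\bar G(s)'\bar G(s)$ over $s$ proves (9).

Let $X$ be deterministic and symmetric, and insert (6) into $\Gamma_j'X\Gamma_j$. Averaging over $w_j$ removes the terms linear in $w_j$ and replaces $w_j^2$ by $1$. Averaging over the two values of $\alpha_j$ then gives $\mathcal E(\Gamma_j'X\Gamma_j)=\mathcal L_j(X)$. Since $\Gamma_j$ is independent of $z_j$,

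$$\mathcal E(z_{j+1}'Xz_{j+1})=\mathcal E\big(z_j'\mathcal L_j(X)z_j\big).$$

Apply this for $j=k-1,\dots,0$, starting from $X=\bar R_k$. By the algebraic identity (11), the result is (10). $\square$

### B. Proof of Theorem 3.1

Both choices of $\Pi$ commute with $\bar R_0^{-1/2}$. For $k\in\mathcal N_T$, set

$$Z_k=(I_{4^k}\otimes\bar R_k^{1/2})\,\phi_{k,0}\,\Pi\,\bar R_0^{-1/2}.$$

By (8),

$$Z_k'Z_k=\bar R_0^{-1/2}(\Pi W_k\Pi)\bar R_0^{-1/2}=\Pi\,(\bar R_0^{-1/2}W_k\bar R_0^{-1/2})\,\Pi.\tag{14}$$

We match each condition, at time $k$, with a statement of Lemma 2.1 for $Z_k$.

*Condition $(\mathrm a_\Pi)$.* The initial states allowed are exactly the vectors $z_0=\Pi\bar R_0^{-1/2}v$ with $\|v\|^2\le\epsilon_1$. Indeed, such a vector has $z_0'\bar R_0z_0=\|\Pi v\|^2\le\epsilon_1$, and any allowed $z_0$ arises from $v=\bar R_0^{1/2}z_0$. By (10) and (14), $\mathcal E(z_k'\bar R_kz_k)=\|Z_kv\|^2$. So the condition is (i).

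*Conditions $(\mathrm b_\Pi)$–$(\mathrm e_\Pi)$.* By (8) and the middle expression in (14), $(\mathrm b_\Pi)$ and $(\mathrm d_\Pi)$ say that $Z_k'Z_k\le cI$. By (9) and the last expression in (14), so do $(\mathrm c_\Pi)$ and $(\mathrm e_\Pi)$. This is (ii).

*Condition $(\mathrm f_\Pi)$.* Since $\phi_{k,0}=H_{k-1}\cdots H_0$, we have $P_k=\phi_{k,0}\Pi\bar R_0^{-1}\Pi\phi_{k,0}'$. Therefore

$$Z_kZ_k'=(I_{4^k}\otimes\bar R_k^{1/2})\,P_k\,(I_{4^k}\otimes\bar R_k^{1/2}),$$

and the bound on $P_k$ says that $Z_kZ_k'\le cI$. This is (iii).

By Lemma 2.1, the six conditions are equivalent. Finally, the solutions of (4) with deterministic $z_0=\Pi_0z_0$ are exactly the processes $\tilde x_k$. By (5), $(\mathrm a_{\Pi_0})$ is therefore (3). Condition $(\mathrm a_I)$ tests more initial states, so it implies $(\mathrm a_{\Pi_0})$. $\square$
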